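\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathfrak{S}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Properties of elicitable risk measures\\ without first-order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ince, Moresco, Peri, and Pesenti on when the
minimisers of an expected multiplicative score define a translation invariant, monotone,
positive homogeneous, convex, or star-shaped risk measure. Two of the five properties are
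changes of variable. The other three follow from one elementary fact: adding a
non-decreasing function to an objective cannot move its minimisers to the right. No
first-order condition and no differentiation under the expectation are needed. The argument
also shows that the theorem's assumption on the derivative of the expected score can be
omitted for convexity.
\end{abstract}

\section{Introduction}

A risk measure is elicitable if it is obtained by minimising an expected score, as are the
mean, quantiles, and expectiles; see \cite{Gneiting2011}. One may therefore start from a
score and ask which properties its minimisers inherit. \cite{Ince2025} do so for products of
a Young function of the prediction error and a bounded weight. Their main result, Theorem~1
of that paper, gives sufficient conditions for translation invariance, monotonicity, positive
homogeneity, convexity, and star-shapedness.

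Their proof first locates the minimisers and then compares them. For monotonicity, the
extreme minimisers are described through the signs of the one-sided derivatives of the
expected score, and these derivatives are stated to be monotone in the random variable. For
convexity and star-shapedness, the minimiser is identified with the root of a first-order
condition, which a separate proposition derives by dominated convergence. The same route is
taken by \citet[Propositions~1 and~2]{Righi2022} for scores that depend only on the
prediction error; see also \cite{Bellini2014} for generalised quantiles. Related convexity
results are known for deviation means \citep{Pales2023} and for optimal decisions in
economics \citep{Jensen2018}.

We compare minimisers without locating them. The only tool is the one-dimensional case of the
comparison principle of \cite{Topkis1978}, whose short proof we include; see also
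\cite{Milgrom1994}. Its use for the monotonicity of generalised quantiles is due to
\cite{Bellini2012}, the work closest in method to ours. We add two observations. First, a
jointly convex multiplicative score depends only on the prediction error, so that the
principle yields monotonicity. Second, after a shift or a rescaling of the prediction, the
same principle yields convexity and star-shapedness. In each case its hypothesis is checked
outcome by outcome, and the expectation enters only through linearity and positivity. This
removes the first-order condition, the one-sided derivatives, and the convergence theorem. For
translation invariance and positive homogeneity we keep the usual changes of variable.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main} contains the whole
proof. Section~\ref{sec:examples} illustrates the scope of the argument and of the theorem,
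Section~\ref{sec:extensions} removes a hypothesis, and Section~\ref{sec:conclusion} concludes.

\section{Elicitable functionals}\label{sec:setting}

\subsection{Preliminaries}

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and a finite Young function that
vanishes only at the origin, that is, a convex $\phi\colon[0,\infty)\to[0,\infty)$ with
$\phi(u)=0$ exactly when $u=0$. All random variables are taken from the Orlicz heart
\[
H^\phi:=\big\{X ~\big|~ \E[\phi(c|X|)]<\infty \text{ for all } c>0\big\},
\]
which is a vector space containing the constants. For functions on $\R^2$, convex always means
jointly convex, and $h\colon\R^2\to\R$ is \emph{star-shaped} if
$h(\lambda z,\lambda x)\le\lambda h(z,x)$ for all $z,x\in\R$ and $\lambda\in[0,1]$.

\begin{definition}[Properties of risk measures]
We call $r\colon H^\phi\to\R$
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item translation invariant, if $r[X+c]=r[X]+c$ for $c\in\R$;
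\item monotone, if $r[X]\le r[Y]$ whenever $X\le Y$ almost surely;
\item positive homogeneous, if $r[\lambda X]=\lambda r[X]$ for $\lambda\ge0$;
\item convex, if $r[\lambda X+(1-\lambda)Y]\le\lambda r[X]+(1-\lambda)r[Y]$ for
$\lambda\in[0,1]$;
\item star-shaped, if $r[\lambda X]\le\lambda r[X]$ for $\lambda\in[0,1]$,
\end{enumerate}
where $X$ and $Y$ range over $H^\phi$.
\end{definition}

\subsection{Multiplicative scores}

\begin{definition}[Multiplicative score and its functional]\label{def:rho}
Let $\mu\colon\R^2\to[0,1]$ be measurable, with $\mu(z,x)=0$ exactly when $z=x$. For
$z,x\in\R$ and $X\in H^\phi$, set
\[
\Sc(z,x):=\phi(|z-x|)\,\mu(z,x),\qquad
f_X(z):=\E[\Sc(z,X)],\qquad
\rho[X]:=\argmin_{z\in\R}f_X(z).
\]
Further, write $\rho^-[X]:=\inf\rho[X]$ and $\rho^+[X]:=\sup\rho[X]$, and
$h(z,x):=-\partial_z\Sc(z,x)$ whenever this derivative exists.
\end{definition}

The function $f_X$ is finite, because $0\le\Sc(z,X)\le\phi(|z-X|)$ and $z-X\in H^\phi$.
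Moreover $\rho[0]=\{0\}$, because $\Sc(z,0)$ vanishes only at $z=0$. We identify a singleton
with its element.

Definition~\ref{def:rho} is wider than Definition~5 of \cite{Ince2025}, which makes two more
demands on $\mu$. One is that $\mu$ be \emph{accuracy rewarding}, meaning that in addition
$\mu(z,x)$ does not decrease as $z$ moves away from $x$. The other is that $\mu$ be convex.
The latter cannot be meant literally, since a bounded convex function on $\R^2$ is constant.
We use neither.

As in that paper, the theorem assumes that $\rho[X]$ is non-empty and bounded. This holds
whenever $\Sc(\cdot,x)$ is lower semicontinuous and tends to $\infty$ at $\pm\infty$ for every
$x$, as in all examples below, because Fatou's lemma passes both properties to $f_X$.

\section{Comparing expected scores}\label{sec:main}

\subsection{The comparison principle}

The following is the exchange argument of \cite{Topkis1978} on the real line.

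\begin{lemma}[Comparison]\label{lem:comparison}
Let $f,g\colon\R\to\R$ attain their minima, and let $f-g$ be non-decreasing. Then
\[
\inf\argmin f\le\inf\argmin g
\qquad\text{and}\qquad
\sup\argmin f\le\sup\argmin g .
\]
\end{lemma}

\begin{proof}
Let $a$ minimise $f$ and let $b$ minimise $g$. If $a>b$, then
\[
0\ge f(a)-f(b)\ge g(a)-g(b)\ge0,
\]
so $b$ also minimises $f$ and $a$ also minimises $g$. Hence, whether or not $a>b$, we have
$\inf\argmin f\le b$ and $a\le\sup\argmin g$. As $a$ and $b$ were arbitrary, the claim follows.
\end{proof}

\subsection{Properties}

We now prove Theorem~1 of \cite{Ince2025} for every score in Definition~\ref{def:rho}.

\begin{theorem}\label{thm:main}
Suppose that $\rho[X]$ is non-empty and bounded for each $X\in H^\phi$.
\begin{enumerate}[label=\roman*)]
\item\label{it:trans} If $\mu(z,x+c)=\mu(z-c,x)$ for all $z,x,c\in\R$, then $\rho^\pm$ are
translation invariant.
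\item\label{it:mon} If $\Sc$ is convex, then $\rho^\pm$ are monotone.
\item\label{it:hom} If there are $p,q\in\R$ with $\mu(\lambda z,\lambda x)=\lambda^p\mu(z,x)$
and $\phi(\lambda u)=\lambda^q\phi(u)$ for all $\lambda>0$, $u\ge0$, and $z,x\in\R$, then
$\rho^\pm$ are positive homogeneous.
\item\label{it:conv} If every $f_X$ has a strictly increasing derivative and $h$ is convex,
then $\rho$ is single-valued and convex.
\item\label{it:star} If every $f_X$ has a strictly increasing derivative and $h$ is
star-shaped, then $\rho$ is single-valued and star-shaped.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~\ref{it:trans}. We have $f_{X+c}(z)=f_X(z-c)$, so $\rho[X+c]=\rho[X]+c$.

\smallskip
Item~\ref{it:mon}. The function $c\mapsto\Sc(z+c,x+c)$ is convex on $\R$ and bounded by
$\phi(|z-x|)$, hence constant. Thus $\Sc(z,x)=L(z-x)$, where $L:=\Sc(\cdot,0)$ is convex. For
$X\le Y$, the difference
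\[
\Sc(t,X)-\Sc(t,Y)=L(t-X)-L(t-Y)
\]
is the increment of $L$ over an interval of fixed length $Y-X\ge0$ that moves to the right
with $t$. By convexity it is non-decreasing in $t$, and so is its expectation $f_X(t)-f_Y(t)$.
Lemma~\ref{lem:comparison} gives $\rho^\pm[X]\le\rho^\pm[Y]$.

\smallskip
Item~\ref{it:hom}. For $\lambda>0$ we have $f_{\lambda X}(\lambda z)=\lambda^{p+q}f_X(z)$, so
$\rho[\lambda X]=\lambda\rho[X]$. The case $\lambda=0$ is $\rho[0]=0$.

\smallskip
In the last two items, each $f_X$ is strictly convex, so $\rho$ is single-valued. Also, $h$
exists everywhere, since $f_X=\Sc(\cdot,x)$ when $X$ is the constant $x$.

\smallskip
Item~\ref{it:conv}. Let $\lambda\in[0,1]$, $a:=\rho[X]$, $b:=\rho[Y]$, and
$(c,Z):=\lambda(a,X)+(1-\lambda)(b,Y)$. For each outcome, the difference
\[
\Sc(c+t,Z)-\big(\lambda\,\Sc(a+t,X)+(1-\lambda)\,\Sc(b+t,Y)\big)
\]
is non-decreasing in $t$, because its derivative is
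$\lambda h(a+t,X)+(1-\lambda)h(b+t,Y)-h(c+t,Z)\ge0$. Its expectation is then non-decreasing
too, so Lemma~\ref{lem:comparison} applies to
\begin{equation}\label{eq:pair}
f(t):=f_Z(c+t)\qquad\text{and}\qquad g(t):=\lambda f_X(a+t)+(1-\lambda)f_Y(b+t).
\end{equation}
Their unique minimisers are $\rho[Z]-c$ and $0$. Hence $\rho[Z]\le c$, which is convexity.

\smallskip
Item~\ref{it:star}. Let $\lambda\in(0,1]$. For each outcome, the difference
\[
\Sc(\lambda t,\lambda X)-\lambda^2\,\Sc(t,X)
\]
is non-decreasing in $t$, because its derivative is
$\lambda\big(\lambda h(t,X)-h(\lambda t,\lambda X)\big)\ge0$. Lemma~\ref{lem:comparison} thus
applies to $f(t):=f_{\lambda X}(\lambda t)$ and $g(t):=\lambda^2f_X(t)$, and gives
$\rho^\pm[\lambda X]/\lambda\le\rho^\pm[X]$. The case $\lambda=0$ is again $\rho[0]=0$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that the argument reaches a case that the theorem itself does not
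cover.

\begin{example}[Lambda quantiles]
Let $\Lambda\colon\R\to[\varepsilon,1-\varepsilon]$ be non-increasing, where $\varepsilon>0$.
The score of the Lambda quantile \citep{Burzoni2017} is
\[
\Sc(z,x)=\int_x^z\big(1_{x\le s}-\Lambda(s)\big)\,ds,
\]
which is multiplicative with $\phi(u)=u$. For $z<x$ it equals $\int_z^x\Lambda(s)\,ds$, so it
is a function of $z-x$ only if $\Lambda$ is constant. By the proof of item~\ref{it:mon}, it is
otherwise not convex, although Example~4 of \cite{Ince2025} treats it as such. The known
monotonicity of $\rho^\pm$ nevertheless follows from Lemma~\ref{lem:comparison}. Indeed, for
$x\le y$ the function $t\mapsto\Sc(t,x)-\Sc(t,y)$ equals $\int_0^t1_{x\le s<y}\,ds$ up to a
constant, and is thus non-decreasing.
\end{example}

The second example explains why we treat sufficient conditions only.

\begin{example}[The conditions are not necessary]
Let $w(s):=1+\frac12e^{-4|s|}$ and $\phi(u):=u^2+2u$, so that $H^\phi=L^2$, and consider the
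Bregman score
\[
\Sc(z,x):=\int_x^z w(s)(s-x)\,ds .
\]
Write $u:=|z-x|$. Since $0\le w-1\le\frac12$ and $\int_\R(w(s)-1)\,ds=\frac14$,
\[
\Sc(z,x)\le\frac{u^2}2+\frac{\min\{u^2,u\}}4\le\frac{u^2}2+\frac{u^2}{2(u+1)}
=\frac{u\,\phi(u)}{\phi'(u)} .
\]
Hence $\mu:=\Sc/\phi(u)$, set to $0$ on the diagonal, takes values in $[0,1]$. It is even
accuracy rewarding: for fixed $x$, on either side of $x$, we have
$\partial_u\Sc\ge u\ge\Sc\,\phi'(u)/\phi(u)$ and so $\partial_u\mu\ge0$.

As $f_X(z)-f_X(0)=\int_0^zw(s)(s-\E[X])\,ds$, the functional $\rho$ is the mean, which has all
five properties. Yet none of the five items applies. The function $h(z,x)=w(z)(x-z)$ does not
depend on $z-x$ alone, which excludes \ref{it:trans} and \ref{it:mon}. The ratio
$\Sc(\lambda,0)/\lambda^2$ tends to $\frac34$ as $\lambda\downarrow0$ and to $\frac12$ as
$\lambda\to\infty$, so $\Sc$ is not homogeneous of any degree, which excludes \ref{it:hom}.
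Finally, $h(\frac12,1)>\frac12h(1,2)$ and $h(0,0)=0$, so $h$ is neither star-shaped nor convex.
In particular, the converses stated in Theorem~2~i) and~iii) of \cite{Ince2025} fail once the
unsatisfiable convexity of $\mu$ is set aside.
\end{example}

\section{Extensions}\label{sec:extensions}

In Theorem~\ref{thm:main}, the assumption on the derivative of $f_X$ served only to ensure that
$h$ exists and that the minimiser is unique. When $h$ is convex, the comparison proves
uniqueness as well.

\begin{proposition}
Suppose that $\Sc$ is differentiable in $z$ and that $\rho[X]$ is non-empty and bounded for
each $X\in H^\phi$.
\begin{enumerate}[label=\roman*)]
\item If $h$ is convex, then $\rho$ is single-valued and convex.
\item If $h$ is star-shaped, then $\rho^\pm$ are star-shaped.
\end{enumerate}
\end{proposition}

\begin{proof}
Item~i). By Fatou's lemma each $f_X$ is lower semicontinuous, so $\rho^\pm[X]\in\rho[X]$. Form
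the pair \eqref{eq:pair} with $\lambda\in(0,1)$, $a:=\rho^-[X]$, and $b:=\rho^+[Y]$. As before,
$f-g$ is non-decreasing. Both summands of $g$ are minimal at $0$, and the second is not minimal
at any $t>0$. Thus $0$ is the largest minimiser of $g$, and Lemma~\ref{lem:comparison} yields
\[
\rho^+[\lambda X+(1-\lambda)Y]\le\lambda\rho^-[X]+(1-\lambda)\rho^+[Y].
\]
Taking $Y=X$ gives $\rho^+[X]\le\rho^-[X]$. So $\rho$ is single-valued, and the displayed
inequality says that it is convex.

Item~ii). The proof of Theorem~\ref{thm:main}~\ref{it:star} applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Monotonicity, convexity, and star-shapedness of the functionals of \cite{Ince2025} have a
common cause: a suitable difference of scores is non-decreasing in the prediction. This
property survives taking expectations and orders the minimisers. Together with two changes of
variable, it proves the whole theorem.

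\begin{thebibliography}{10}

\bibitem[Bellini(2012)]{Bellini2012}
Bellini F (2012) Isotonicity properties of generalized quantiles.
\emph{Statistics \& Probability Letters} 82(11):2017--2024.

\bibitem[Bellini et~al.(2014)]{Bellini2014}
Bellini F, Klar B, M\"uller A, Rosazza Gianin E (2014) Generalized quantiles as risk measures.
\emph{Insurance: Mathematics and Economics} 54:41--48.

\bibitem[Burzoni et~al.(2017)]{Burzoni2017}
Burzoni M, Peri I, Ruffo C (2017) On the properties of the Lambda Value at Risk: robustness,
elicitability and consistency. \emph{Quantitative Finance} 17(11):1735--1743.

\bibitem[Gneiting(2011)]{Gneiting2011}
Gneiting T (2011) Making and evaluating point forecasts.
\emph{Journal of the American Statistical Association} 106(494):746--762.

\bibitem[Ince et~al.(2025)]{Ince2025}
Ince A, Moresco M, Peri I, Pesenti SM (2025) Constructing elicitable risk measures.
arXiv:2503.03471.

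\bibitem[Jensen(2018)]{Jensen2018}
Jensen MK (2018) Distributional comparative statics.
\emph{Review of Economic Studies} 85(1):581--610.

\bibitem[Milgrom and Shannon(1994)]{Milgrom1994}
Milgrom P, Shannon C (1994) Monotone comparative statics. \emph{Econometrica} 62(1):157--180.

\bibitem[P\'ales and Pasteczka(2023)]{Pales2023}
P\'ales Z, Pasteczka P (2023) On the Jensen convexity of quasideviation and Bajraktarevi\'c
means. arXiv:2302.10061.

\bibitem[Righi et~al.(2022)]{Righi2022}
Righi MB, M\"uller FM, Moresco MR (2022) A risk measurement approach from risk-averse
stochastic optimization of score functions. arXiv:2208.14809.

\bibitem[Topkis(1978)]{Topkis1978}
Topkis DM (1978) Minimizing a submodular function on a lattice.
\emph{Operations Research} 26(2):305--321.

\end{thebibliography}

\end{document}
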